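\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathbf{e}}

\title{On the Infinite Zeros Problem up to Order 12,\\ outside Seven Configurations of Characteristic Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent reachability of a hyperplane by a continuous linear dynamical system amounts to the Infinite Zeros Problem: given a linear differential equation with real algebraic coefficients and initial values, decide whether its solution has infinitely many non-negative zeros. Chonev, Ouaknine and Worrell showed that the problem is decidable up to order $8$, and that a procedure for order $9$ would compute the Lagrange constants of real algebraic numbers. We show that up to order $12$ the difficulty is confined to seven configurations of characteristic roots, each described only by multiplicities and by the ordering of real parts. The problem is decidable for every equation of order at most $12$ that contains none of them; repeated roots are allowed, and at order $9$ just one configuration is excluded. After excluding an eighth configuration, we also obtain decidability for equations of arbitrary order with at most eight non-real roots, counted with multiplicity. Conversely, for each of the eight configurations, a decision procedure would compute a Diophantine constant of algebraic numbers for which we know of no algorithm.
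\end{abstract}

\section{Introduction}

The distribution of a continuous-time Markov chain, and the state of a linear hybrid automaton between two jumps, obey an equation $\boldsymbol{x}'=A\boldsymbol{x}$. A basic question about the long-run behaviour of such a system is whether it meets a hyperplane $\boldsymbol{v}^T\boldsymbol{x}=0$ at arbitrarily late times. The function $f(t)=\boldsymbol{v}^T\boldsymbol{x}(t)$ satisfies a scalar equation
\begin{equation}\label{eq:ode}
f^{(n)}+a_{n-1}f^{(n-1)}+\dots+a_0f=0 .
\end{equation}
In the \emph{Infinite Zeros Problem} we are given real algebraic coefficients $a_j$ and initial values $f^{(j)}(0)$, and must decide whether $f$ has infinitely many zeros in $[0,\infty)$. The number $n$ is the \emph{order}, and $\chi(x)=x^n+a_{n-1}x^{n-1}+\dots+a_0$ is the \emph{characteristic polynomial}.

Chonev, Ouaknine and Worrell proved decidability up to order $7$ in~\cite{LICS}, and up to order $8$ in~\cite{JACM}. They also showed that a procedure for order $9$ would compute the Lagrange constant of any real algebraic number. So the order cannot be raised for \emph{all} equations without a major advance in number theory. Their reduction, however, uses one particular arrangement of the roots of $\chi$. In this paper we determine which arrangements cause difficulty, up to order $12$.

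To state the results, we describe roots by \emph{shapes}. A block $(m_0;m_1,\dots,m_s)$ stands for a real root $r$ of multiplicity $m_0\geq0$ together with $s$ distinct conjugate pairs $r\pm ia_j$ of multiplicities $m_j$. A shape is a sequence of blocks, listed by strictly decreasing $r$. We say that $\chi$ \emph{contains} a shape if some real divisor of $\chi$ has that shape. No arithmetic condition on the roots is involved. The shapes that matter are these.
\[
\begin{array}{llc@{\qquad\quad}llc}
 &\text{shape}&\text{order}& &\text{shape}&\text{order}\\ \hline
\Sigma_1&(1;1)\,(2;2)&9 &\Sigma_5&(1;1)\,(0;2,2)&11\\
\Sigma_2&(2;2,2)&10 &\Sigma_6&(1;1)\,(1;1,1,1,1)&12\\
\Sigma_3&(2;2,1,1)&10 &\Sigma_7&(1;1,1,1,1,1)\,(1;)&12\\
\Sigma_4&(3;3,1)&11 &\Sigma_8&(3;3)\,(1;1)\,(1;)&13
\end{array}
\]
The reduction of~\cite{LICS} uses $\Sigma_1$.

Our main result, Theorem~\ref{thm:main}, is that the Infinite Zeros Problem is decidable when $\chi$ contains none of these shapes and either has degree at most $12$ or has at most eight non-real roots, counted with multiplicity. It uses no unproved conjecture. As every shape in the list has order at least $9$, the theorem includes the order-$8$ result. It also decides every equation of order $9$ except those of shape exactly $\Sigma_1$. The same proof handles arbitrarily many non-real roots, provided that they are simple, at most three pairs share a real part, and the frequencies satisfy a non-resonance condition (Proposition~\ref{prop:many}).

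Theorem~\ref{thm:hard} shows that each shape on the list is an obstacle in its own right. A procedure for any one of $\Sigma_1,\Sigma_2,\Sigma_4,\Sigma_5$ would compute Lagrange constants, and one for $\Sigma_3$ would compute their analogue for simultaneous approximation. A procedure for $\Sigma_6$, $\Sigma_7$ or $\Sigma_8$ would compute an exponent measuring how small certain recurrence sequences with transcendental roots can be. These are reductions, not proofs of undecidability, and the exponents in the last three are introduced here rather than classical.

\subsection{Related Work}

Bell, Delvenne, Jungers and Blondel~\cite{BDJB} brought Kronecker's and Baker's theorems to bear on real zeros of exponential polynomials. Besides the bounds on the order quoted above, Chonev, Ouaknine and Worrell proved decidability at every order when the frequencies span a $\Q$-space of dimension one~\cite{LICS}, or of dimension two if all roots are simple~\cite{ICALP}. We use both results. We also take from~\cite{LICS} the idea of studying $f$ near the times at which its dominant part vanishes, and the pattern of the hardness proofs. Collins, Hanzon and Neumann~\cite{CHN} have proved undecidability when the coefficients range over a certain computable field containing $\pi$; that result does not concern algebraic data.

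Part (a) of Lemma~\ref{lem:zeros} is essentially the zero-dimensionality result of Ouaknine and Worrell~\cite{OW}, who point out that it fails for four oscillations of rank two. Part (b) supplies what we need for five oscillations. Our use of the Skolem--Mahler--Lech Theorem goes back to the work of van der Poorten and Tijdeman~\cite{PT} on Shapiro's conjecture about common zeros of exponential sums. That conjecture is still open; see Yao~\cite{Yao} for a polylogarithmic bound. Recent work on the discrete Skolem and Positivity Problems, such as~\cite{Skolem}, deals with algebraic characteristic roots, whereas sampling our functions at their critical times produces transcendental ones.

\section{Mathematical Background}

\subsection{General Form of a Solution}

Let $f\neq0$ solve (\ref{eq:ode}). Replacing $\chi$ by a computable divisor, we assume that (\ref{eq:ode}) is the equation of least order for $f$. Roots $r\pm ia$ with $a>0$ form a \emph{pair}, of \emph{frequency} $a$. The \emph{level} of a root is its real part. We write $p$ for the number of pairs and $q$ for the number of real roots, both counted with multiplicity, so the order is $2p+q$. We call $f$ \emph{simple} if no root is repeated.

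Let $\omega_1,\dots,\omega_d>0$ be a basis of the group generated by the frequencies. Put $\T=\R/2\pi\Z$ and $\theta(t)=(\omega_1t,\dots,\omega_dt)\in\T^d$. Then
\[
f(t)=F(t,\theta(t)),\qquad F(t,\theta)=\sum_w w(t)F_w(\theta),
\]
where $w$ ranges over finitely many \emph{weights} $t^ke^{rt}$ with $k\in\Z_{\geq0}$. Each $F_w$ is a trigonometric polynomial: a real algebraic constant plus a sum of \emph{waves} $A\cos(\ell\cdot\theta+\varphi)$, with $A$ and $e^{i\varphi}$ algebraic and with non-zero vectors $\ell\in\Z^d$ that are distinct up to sign. Its \emph{rank} is the dimension of the span of these vectors. The waves and the constant term of $F_{t^ke^{rt}}$ come from the pairs and the real root of level $r$ that have multiplicity greater than $k$.

Weights are ordered by growth, written $\prec$. The largest weight with a non-zero coefficient in a sum is its \emph{leading} weight. A weight is \emph{pure} if $k=0$. Throughout, $\eta$ denotes any quantity that is $O(e^{-\varepsilon t})$ for some $\varepsilon>0$. All asymptotic estimates are uniform in the angles. Note that if $w$ is pure and $w'\prec w$, then $w'=\eta w$.

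A \emph{coset} is a set $\{\theta:\ell\cdot\theta\equiv\varphi \bmod 2\pi\}$ with $\ell\neq0$. It is \emph{algebraic} if $e^{i\varphi}$ is algebraic. A set is \emph{thin} if finitely many algebraic cosets cover it.

\subsection{Number-theoretic Tools}

By Kronecker's Theorem~\cite[Chapter XXIII]{HW}, every tail of the trajectory $\theta(t)$ is dense in $\T^d$. So is every tail of its restriction to an arithmetic progression of difference $2\pi/b$, when $b$ is outside the $\Q$-span of the $\omega_j$. When $b$ is inside this span, the closure of the restriction is a finite union of translates of a subtorus of dimension $d-1$; for $b=\omega_1$ it is a fibre of the first coordinate. Write $\|x\|$ for the distance from $x$ to $\Z$.

\begin{theorem}[Chebyshev; {\cite[Theorem 440]{HW}}]\label{thm:cheb}
If $\alpha$ is irrational and $\gamma$ is real, then $\|n\alpha+\gamma\|<3/n$ for infinitely many positive integers $n$.
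\end{theorem}

The next lemma is a consequence of Baker's Theorem.

\begin{lemma}[{\cite[Lemma 13]{BDJB}}]\label{lem:baker}
Let $a,b$ be real algebraic and linearly independent over $\Q$, and let $e^{i\varphi}$, $e^{i\psi}$ be algebraic, with $\varphi,\psi$ real. There is $N$ such that, for all large $t$, one of $at+\varphi$ and $bt+\psi$ is at distance more than $t^{-N}$ from $2\pi\Z$.
\end{lemma}

The Skolem--Mahler--Lech Theorem~\cite{Lech} says that a complex linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression.

\begin{lemma}\label{lem:sml}
Let $h\neq0$ be a real exponential polynomial and let $b>0$ lie outside the $\Q$-span of its frequencies. Then $h$ has finitely many zeros in any progression $t_0+(2\pi/b)\mathbb{N}$.
\end{lemma}
\begin{proof}
Otherwise $h$ vanishes on a sub-progression. The angles of $h$ are dense along it, which forces the coefficient of the leading weight to be zero.
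\end{proof}

\subsection{First-Order Theory of the Reals}

Semi-algebraic sets and functions are defined over the real algebraic numbers, with an angle represented by its sine and cosine. We use effective quantifier elimination and cell decomposition freely. We also use \L ojasiewicz's inequality: a continuous semi-algebraic function $g\geq0$ on a torus, with zero set $Z\neq\emptyset$, satisfies $g\geq c\operatorname{dist}(\cdot,Z)^K$ for some $c,K>0$. See~\cite{BCR} for these facts.

\begin{lemma}\label{lem:tame}
Let $r_1,\dots,r_k$ be real algebraic, let $H$ be semi-algebraic, and put $h(t)=H(t,e^{r_1t},\dots,e^{r_kt})$. Either $h$ is eventually zero, or $h\sim c\,t^\kappa e^{rt}$ with $c\neq0$ and $r$ real algebraic and $\kappa$ rational. One can decide which, and compute $c,\kappa,r$. If $H$ does not depend on its first argument, then $\kappa=0$.
\end{lemma}
\begin{proof}
We may take the $r_j$ linearly independent over $\Q$. A non-zero polynomial in $t$ and the $e^{r_jt}$ is then asymptotic to its leading term. Hence every semi-algebraic condition on these quantities has an eventually constant truth value, which is computable. The function $h$ satisfies a non-trivial equation with such polynomials as coefficients. The Newton polygon of this equation leaves finitely many candidates $c\,t^\kappa e^{rt}$, all with $\kappa=0$ if $t$ does not occur. They can be told apart by semi-algebraic conditions.
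\end{proof}

\subsection{Known Decidable Cases}

\begin{theorem}[{\cite[Section 3]{LICS}, \cite[Theorem 10]{ICALP}}]\label{thm:known}
The Infinite Zeros Problem is decidable if $d=1$, and also if $d=2$ and $f$ is simple.
\end{theorem}

\section{Up to Five Oscillations on One Level}

In this section we study the zeros of a non-negative trigonometric polynomial
\[
G(\theta)=c+\sum_{j=1}^s 2B_j\cos(\ell_j\cdot\theta+\varphi_j),\qquad s\geq1,\quad B_j>0 .
\]
Its mean $c$ is positive. Passing to a quotient torus, we assume that $G$ is defined on $\T^d$ and has rank $d$.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(a)] If $d=1$ or $s\leq d+1$, and in particular if $s\leq3$, then $G$ has finitely many zeros.
\item[(b)] If $d=3$ and $s=5$, then every semi-algebraic analytic arc of zeros of $G$ lies in a coset.
\end{enumerate}
\end{lemma}

The points of a finite zero set have algebraic coordinates $e^{i\theta_j}$. So by (a), a non-zero, non-negative trigonometric polynomial of rank at most one, or with at most three waves, has a thin zero set on any torus.

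\begin{proof}
An infinite zero set contains an arc. Fix such an arc and let $\Gamma\subseteq(\C^*)^d$ be its Zariski closure in the coordinates $z_j=e^{i\theta_j}$. This is an irreducible curve. On $\Gamma$ define
\[
X_j=B_je^{i\varphi_j}z^{\ell_j},\qquad X_j^*=B_j^2/X_j,\qquad S_j=X_j-X_j^* .
\]
Since $G\geq0$, both $G$ and its gradient vanish on the arc. So on $\Gamma$ we have
\[
c+\sum_j(X_j+X_j^*)=0,\qquad \sum_jS_j\ell_j=0 .
\]
Call $\lambda\in\C^s$ a \emph{relation} if $\sum\lambda_j\ell_j=0$. Relations form a space of dimension $s-d$, and $(S_j)_j$ takes its values in this space.

By a \emph{place} we mean a point of the smooth projective model of $\Gamma$ at which some $z_j$ has a zero or a pole. It has a \emph{direction} $\nu\in\Z^d\setminus\{0\}$, such that $z^\ell$ has a pole of order $\ell\cdot\nu$ there. Put $v_j=\ell_j\cdot\nu$ and $M=\max|v_j|$. The vector $v$ is orthogonal to all relations, and the order of the pole of $S_j$ is $|v_j|$. Combining the two equations above gives the identity
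\begin{equation}\label{eq:place}
c+\sum_j\Bigl[\Bigl(1-\frac{v_j}{M}\Bigr)X_j+\Bigl(1+\frac{v_j}{M}\Bigr)X_j^*\Bigr]=0 .
\end{equation}
The terms with $|v_j|=M$ tend to $0$ at the place.

\medskip\noindent\emph{Part (a).} The case $d=1$ is clear. If $s=d$, then all $S_j$ vanish and $\Gamma$ is a point, which is absurd. Let $s=d+1$. Then $S_j=\lambda_jS$ for a single function $S$ and the unique relation $\lambda$. So $X_j$ is constant when $\lambda_j=0$, and $|v_j|=M$ at any place when $\lambda_j\neq0$. By (\ref{eq:place}), $c+\sum_{\lambda_j=0}(X_j+X_j^*)=0$. Now freeze the angles $\ell_j\cdot\theta$ with $\lambda_j=0$ at their values on the arc. The other waves stay non-constant and distinct, because $\lambda$ is the only relation. Thus $G$ restricts to a non-negative, non-constant function of mean zero, a contradiction.

\medskip\noindent\emph{Part (b).} Suppose the arc lies in no coset. Then no $z^\ell$ with $\ell\neq0$ is constant on $\Gamma$. Hence every $S_j$ is non-zero, and the directions of the places span $\R^3$. Each coordinate $\lambda_j$ is therefore a non-zero linear form on the plane of relations. Partition $\{1,\dots,5\}$ into \emph{classes} of proportional forms. Within a class, the $S_j$ are constant multiples of one another. For each class $K$ there is a relation $\lambda^K$, unique up to scale, whose support is exactly the complement of $K$.

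\emph{Step 1: the form of a place.} Let $K=\{j:|v_j|<M\}$. By (\ref{eq:place}) and $c>0$, this set is non-empty. The coefficients of the poles of order $M$ of the $S_j$ form a relation that vanishes exactly on $K$. So $K$ is a class, and that relation is a multiple of $\lambda^K$. In particular $|v_j|$ has a common value $M'$ on $K$.

If $M'>0$, then (\ref{eq:place}) shows that $(1-M'/M)\sum_{j\in K}\pm S_j$ tends to $-c$. This is impossible, as the sum is a constant multiple of a function with a pole. Hence $M'=0$. After dividing $\nu$ by $M$, the vector $v$ is $0$ on $K$ and $\pm1$ elsewhere, and
\begin{equation}\label{eq:limit}
c+\sum_{j\in K}(X_j+X_j^*)=0\quad\text{at the place.}
\end{equation}
We call $K$ the class of the place. Since $v$ is orthogonal to $\lambda^K$, and the $\ell_j$ are non-zero and distinct up to sign, $\lambda^K$ has at least three non-zero entries. Thus $|K|\leq2$.

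\emph{Step 2: the class determines the direction up to sign.} Suppose that $v\neq\pm v'$ have the same class $K$. Then $v+v'$ and $v-v'$ are orthogonal to all relations, and their supports partition the complement of $K$. Neither support is empty or a singleton. So we may take them to be $\{1,2\}$ and $\{3,4\}$, with $K=\{5\}$. Each of these supports lies in a class. The two classes differ, since otherwise $\lambda^{\{1,2,3,4\}}$ would give $\ell_5=0$.

The relation $\lambda^{\{3,4\}}$ expresses $\ell_5$ in terms of $\ell_1$ and $\ell_2$, so no place has class $\{1,2\}$. Likewise none has class $\{3,4\}$. Thus $\ell_5$ is orthogonal to every direction, a contradiction.

\emph{Step 3: normal form.} There are three places with independent directions $\nu_1,\nu_2,\nu_3$, and by Step 2 their classes are distinct. Suppose that one class is $\{4,5\}$, and let $\lambda=\lambda^{\{4,5\}}$. One of $|\lambda_1|,|\lambda_2|,|\lambda_3|$ is the sum of the other two. The vector $v$ of a place of any other class vanishes somewhere on $\{1,2,3\}$ and is orthogonal to $\lambda$. This forces its class to be the singleton of the largest entry of $\lambda$. Only two classes occur, a contradiction.

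So we may assume that $\nu_k$ has class $\{k\}$. Write each $\ell_j$ in the coordinates $(\ell_j\cdot\nu_k)_{k=1}^3$. By changing the signs of the $\ell_j$ and $\nu_k$, and renumbering, we can arrange that
\[
\ell_1=(0,1,1),\quad \ell_2=(1,0,\beta),\quad \ell_3=(1,\gamma,0),\quad \ell_4=(1,1,1),\quad \ell_5=(1,1,-1),
\]
with $\beta,\gamma=\pm1$. The only relation among $\ell_2,\dots,\ell_5$ involves $\ell_2$. So $\ell_3,\ell_4,\ell_5$ are independent, and $\gamma=-1$.

Put $y_j=|z^{\ell_j}|$. A linear relation among the $\ell_j$ gives a multiplicative relation among the $y_j$. Near the $k$-th place, Step 1 gives
\begin{equation}\label{eq:sizes}
B_j\,y_j^{\,\ell_j\cdot\nu_k}\sim|\lambda^{\{k\}}_j|\,\varrho\qquad(j\neq k)
\end{equation}
for a function $\varrho\to\infty$. Averaging $G\geq0$ along $\nu_k$ shows that $c\geq2B_k$. So the value of $X_k$ in (\ref{eq:limit}) is real and negative, and
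\begin{equation}\label{eq:c}
c=B_k(y_k+1/y_k)\quad\text{at the $k$-th place.}
\end{equation}
Reversing the sign of $\nu_k$ replaces every $y_j$ by $1/y_j$, which does not affect the calculations below.

\emph{Step 4: the case $\beta=1$.} Here $\ell_2=\ell_1+\ell_3$, and the relations $\lambda^{\{1\}},\lambda^{\{2\}},\lambda^{\{3\}}$ are
\[
4\ell_2-2\ell_3=3\ell_4-\ell_5,\qquad 4\ell_1+2\ell_3=3\ell_4-\ell_5,\qquad 2\ell_1+2\ell_2=3\ell_4-\ell_5 .
\]
From $y_2=y_1y_3$ and (\ref{eq:sizes}), the three places have $y_1=2B_3/B_2$, $y_2=2B_3/B_1$ and $y_3=B_1/B_2$, respectively. By (\ref{eq:c}),
\[
c=\frac{2B_1B_3}{B_2}+\frac{B_1B_2}{2B_3}=\frac{2B_2B_3}{B_1}+\frac{B_1B_2}{2B_3}=B_3\Bigl(\frac{B_1}{B_2}+\frac{B_2}{B_1}\Bigr).
\]
The first two expressions give $B_1=B_2$ and $c>2B_3$. The third then gives $c=2B_3$, a contradiction.

\emph{Step 5: the case $\beta=-1$.} Now $\ell_1+\ell_3+\ell_5=\ell_2+\ell_4$, and $\lambda^{\{1\}},\lambda^{\{2\}}$ are
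\[
4\ell_2+\ell_4=2\ell_3+3\ell_5,\qquad 4\ell_1+2\ell_3+\ell_5=3\ell_4 .
\]
Substituting (\ref{eq:sizes}) into the corresponding multiplicative relations, at the first and second place respectively, gives
\begin{align*}
64B_3^2B_5^3&=27B_2^4B_4, & y_1&=\frac{2B_3B_5}{3B_2B_4};\\
64B_3^2B_4^3&=27B_1^4B_5, & y_2&=\frac{2B_3B_4}{3B_1B_5}.
\end{align*}
The equations on the left imply $B_1B_5=B_2B_4$. So (\ref{eq:c}) reads $c=\frac23B_3+\frac32B_k^2/B_3$ for both $k=1$ and $k=2$. Hence $B_1=B_2$, $B_4=B_5$, and
\[
c=\tfrac23B_3+\tfrac{4}{\sqrt3}B_4 .
\]
On the other hand, averaging $G$ with its translate by $\pi(\nu_1+\nu_2)$ removes the first two waves and keeps the other three. Since $\ell_3,\ell_4,\ell_5$ are independent, non-negativity gives $c\geq2B_3+4B_4$. This is a contradiction.
\end{proof}

\section{Decidability Results up to Order 12}

\begin{theorem}\label{thm:main}
The Infinite Zeros Problem is decidable for equations whose characteristic polynomial contains none of $\Sigma_1,\dots,\Sigma_8$ and either has degree at most $12$ or has at most eight non-real roots, counted with multiplicity.
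\end{theorem}

\begin{proof}
The hypothesis passes to divisors, so we may work with the least equation of $f\neq0$. Dividing by an exponential, we assume that the top level is $0$. Let $m$ be the largest multiplicity on this level, and let $F_0$ denote the coefficient of the leading weight $t^{m-1}$.

If $F_0$ has no zero, then $f$ has finitely many. If $F_0$ takes both signs, then $f$ has infinitely many, by density. Changing sign if necessary, we are left with the case that $F_0\geq0$ and $F_0$ has a zero. Then $f$ is positive at arbitrarily large times, so \emph{it has infinitely many zeros if and only if $f(t)\leq0$ for arbitrarily large $t$}. Moreover the top level has both a real root and a pair of multiplicity $m$. We may assume the following.
\begin{enumerate}
\item[(H1)] Either $p\leq4$, or $p=5$ and $q\leq2$. This follows from the hypothesis, as $q\geq1$.
\item[(H2)] We have $d\geq2$, and $d\geq3$ if $f$ is simple. Otherwise Theorem~\ref{thm:known} applies.
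\item[(H3)] Each negative level has at most one repeated real root or pair, since $\Sigma_1$ and $\Sigma_5$ are absent. So if $w$ is a non-pure weight of negative level, then $F_w$ is a constant or a single wave.
\end{enumerate}

\emph{Case I.} If $F_0$ has rank at least two, then $m=1$ because $\Sigma_2$ is absent. This case is Lemma~\ref{lem:rank2}.

\emph{Case II.} If $F_0$ has rank one and $m=1$, we apply Lemmas~\ref{lem:nocancel} and~\ref{lem:cancel}.

\emph{Case III.} If $F_0$ has rank one and $m=2$, we apply Lemma~\ref{lem:double}.

\emph{Case IV.} If $F_0$ has rank one and $m\geq3$, we apply Lemma~\ref{lem:triple}.
\end{proof}

The rest of the section proves these lemmas, under the assumptions just made. Every case distinction in their proofs can be decided by inspecting the roots, by quantifier elimination, or by Lemma~\ref{lem:tame}. The letter $R$ always denotes a real linear combination of weights of negative level, independent of the angles.

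\subsection{Several independent dominant oscillations}

\begin{lemma}\label{lem:rank2}
If $m=1$ and $F_0$ has rank $d_0\geq2$, it is decidable whether $f$ has infinitely many zeros.
\end{lemma}
\begin{proof}
Let $F_0$ have $s$ waves, and let $Z$ be its zero set in the quotient torus $\T^{d_0}$. We have $F=F_0+\eta$. So by \L ojasiewicz's inequality, $f(t)\leq0$ forces the trajectory to be within $\eta$ of $Z$. If $Z$ is finite, Lemma~\ref{lem:baker} rules this out for large $t$. Otherwise Lemma~\ref{lem:zeros}(a) leaves only $(d_0,s)=(2,4)$, $(2,5)$ and $(3,5)$.

Suppose for a moment that $\dim Z=d_0-1$. The flow cannot be tangent to a whole smooth piece of $Z$ of this dimension: if it were, $F_0$ would vanish on a segment of a flow line, hence on the entire line, hence everywhere. Near a point where the flow is transverse to $Z$, all flow lines cross $Z$. By density, the trajectory meets $Z$ at arbitrarily large times. We may also confine an angle independent of those of $F_0$ to any open interval at these times.

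Let $s=5$. By (H1) and the absence of $\Sigma_7$ there are no roots of negative level. So $f(t)=F_0(\theta(t))$ is simple, and $d=d_0=3$. If $\dim Z=2$, there are infinitely many zeros. If $\dim Z=1$, then finitely many cosets cover $Z$, by Lemma~\ref{lem:zeros}(b). The trajectory visits each of them along an arithmetic progression. If $f$ had infinitely many zeros, it would vanish on a sub-progression by the Skolem--Mahler--Lech Theorem. The corresponding points have a two-dimensional closure, contradicting $\dim Z=1$. So there are finitely many zeros.

Let $s=4$, so that $d_0=2$ and $\dim Z=1$. If $p=4$, then $f=F_0+R$, and there are infinitely many zeros exactly when $R$ is not eventually positive. If $p=5$, then $f$ is simple, so $d=3$. We can write
\[
f(t)=F_0(\theta(t))+Ae^{-rt}(1+\cos(bt+\varphi))+R(t),\qquad R=A'e^{-r't}-Ae^{-rt},
\]
where $A>0$ and $b$ is independent of the frequencies of $F_0$. If $R$ is eventually non-negative, then a large zero of $f$ is a zero of all three terms. There are finitely many of these, by Lemma~\ref{lem:sml}. Otherwise $R\leq-ce^{-rt}$ eventually, for some $c>0$. Then $f<0$ at the large times when the trajectory meets $Z$ with $\cos(bt+\varphi)$ close enough to $-1$.
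\end{proof}

\subsection{Localising at a zero of the dominant term}

From now on $F_0$ has rank one. Choose the basis so that the frequencies of $F_0$ are multiples of $\omega_1$. Write $\theta=(x,\theta')$ and $\e_1=(1,0,\dots,0)$. Split
\[
F=U(t,x)+V(t,\theta),
\]
where $V$ collects the waves with $\ell\notin\Z\e_1$. We speak accordingly of pairs of $U$ and pairs of $V$. By (H2), $V\neq0$.

The function $F_0(x)$ has finitely many zeros. Fix one of them, $x_0$, and a small closed semi-algebraic interval $I$ around it that contains no other. If $F_0''(x_0)>0$, choose $I$ so that $F_0''>0$ on $I$. Put
\[
\delta=x-x_0,\qquad C=\{x_0\}\times\T^{d-1},\qquad t_n=\frac{x_0+2\pi n}{\omega_1},\qquad E(t,\theta')=\min_{x\in I}F(t,x,\theta').
\]
On $C$, a wave of $U$ restricts to a constant and a wave of $V$ restricts to a wave.

Call $x_0$ \emph{active} if there are arbitrarily large $t$ with $\omega_1t\in I$ modulo $2\pi$ and $f(t)\leq0$. Then $f$ has infinitely many zeros if and only if some zero of $F_0$ is active. Call $x_0$ \emph{tight} if $F|_C=\eta$ and $F\geq c|\delta|^K-\eta$ for $x\in I$, with constants $c,K>0$. In that case $\delta=\eta$ at every minimiser of $F$ over $I$, and at every point of $I$ where $F\leq0$. When $m=1$, every zero of $F_0$ is tight.

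\begin{lemma}\label{lem:test}
If $E\leq0$ on a fixed non-empty open subset of $\T^{d-1}$ for all large $t$, then $x_0$ is active. Suppose further that $E=w(t)(g(\theta')+o(1))$, with $w$ a positive function and $g$ continuous and semi-algebraic.
\begin{enumerate}
\item[(a)] If $g$ is negative somewhere, then $x_0$ is active.
\item[(b)] If $g>0$, then $x_0$ is not active.
\item[(c)] If $x_0$ is tight, $g\geq0$ has a thin zero set, and the term $o(1)$ is $\eta$, then $x_0$ is not active.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi(t,\theta')$ be the least minimiser of $F$ over $I$. It tends to $x_0$ uniformly, since $F/t^{m-1}\to F_0$. It is a semi-algebraic function of $t$, of $\theta'$, and of exponentials $e^{r_jt}$ with the $r_j$ independent over $\Q$. So it is continuous outside the zero set of a non-zero polynomial in these variables. Expand this polynomial in weights, and shrink the given open set to a ball on which the leading coefficient stays away from $0$. On this ball $\xi$ is continuous for all large $t$.

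For infinitely many $n$, the point $\theta'(t_n)$ is close to the centre of the ball. The function $x_0+\omega_1(t-t_n)-\xi(t,\theta'(t))$ then changes sign in a small interval around $t_n$. Where it vanishes, $f(t)=E(t,\theta'(t))\leq0$. This proves the first assertion and (a). Part (b) is clear.

In (c), $f(t)\leq0$ forces $\delta=\eta$ and $g(\theta'(t))=\eta$. By \L ojasiewicz's inequality, $\theta'(t)$ is then within $\eta$ of one of finitely many algebraic cosets. This contradicts Lemma~\ref{lem:baker} for large $t$.
\end{proof}

We call an expansion of $E$ \emph{conclusive} if one of (a), (b), (c) applies to it. We shall use two expansions. Put $P=F(t,x_0,\theta')$ and $D=\partial_xF(t,x_0,\theta')$.

First suppose that $m=1$ and $H:=F_0''(x_0)>0$. Regard the weights of negative level as independent small parameters. By the implicit function theorem, the minimum over $I$ is analytic in these parameters, uniformly in $\theta'$. Its Taylor coefficients are computable polynomials in the functions $\partial_x^jF_w(x_0,\theta')$. So for every $N$ we can compute a finite sum over weights with
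\begin{equation}\label{eq:series}
E=\sum_w wE_w(\theta')+O(e^{-Nt}),
\end{equation}
where the $E_w$ are trigonometric polynomials. The same applies to any part of $F$ that includes $F_0$.

Second, in the same situation $F$ is uniformly convex on $I$ for large $t$, and $D=\eta$. The minimiser is therefore $x_0+\eta$, and $\partial_x^2F=H(1+\eta)$ between it and $x_0$. Hence
\begin{equation}\label{eq:quad}
E=P-\frac{D^2}{2H}(1+\eta).
\end{equation}

\subsection{Simple dominant roots}

Let $m=1$. Let $w_V$ be the leading weight of $V$, let $V_*$ be its coefficient, and put $g=V_*|_C$. The function $g$ has mean zero.

\begin{lemma}\label{lem:nocancel}
If $g\neq0$, it is decidable whether $x_0$ is active.
\end{lemma}
\begin{proof}
Put $u(t)=\min_{x\in I}U(t,x)$. The minimisers of both $U$ and $F$ have $\delta=\eta$. So
\[
E=u+w_V(g+o(1)),
\]
and the term $o(1)$ is $\eta$ if $w_V$ is pure. Let $\mu=-\min g>0$, and compute the limit of $u/w_V$ in $[-\infty,\infty]$. By Lemma~\ref{lem:test}, $x_0$ is active if the limit is less than $\mu$, and is not active if it is greater. Suppose then that $u\sim\mu w_V$. We claim that
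\begin{equation}\label{eq:claim}
w_V\text{ is pure and }u=w_V(\mu+\eta).
\end{equation}

If $F_0''(x_0)>0$ and $w_V$ is pure, the claim follows from (\ref{eq:series}) applied to $U$. In the remaining cases we write $u=u_1+u_2$ with the following properties: $u_1$ is a semi-algebraic function of exponentials alone, while $u_2$ is either zero or asymptotic to $c\,t^\kappa e^{rt}$, with $\kappa>0$ and $t^\kappa e^{rt}\neq w_V$.

This suffices. By Lemma~\ref{lem:tame}, $u_1$ is eventually zero or asymptotic to a multiple of a pure weight, so it cannot cancel $u_2$. Thus $u\sim\mu w_V$ forces $u_1\sim\mu w_V$ and $u_2=o(w_V)$. Hence $w_V$ is pure and $u_2=\eta w_V$. Lemma~\ref{lem:tame} applied to $u_1-\mu w_V$ now gives (\ref{eq:claim}).

If $U$ has no repeated pair, let $u_2$ be the sum of the terms of $U$ that have non-pure weight. These terms come from repeated real roots and do not depend on $x$. Their leading weight differs from $w_V$ by (H3).

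Suppose that $U$ has a repeated pair. If $F_0''(x_0)=0$, the top level has at least two pairs. If $w_V$ is not pure, $V$ has a repeated pair. In either case all five pairs allowed by (H1) are accounted for, and
\[
U=F_0+e^{-rt}(tW_1+W_2)+R .
\]
Here $W_1(x)$ is a wave, $W_2(x)$ is a wave or zero, $R$ is a multiple of a pure weight, and $w_V$ contains $t$ to the power $0$ or $1$.
\begin{itemize}
\item If $W_1(x_0)\neq0$, take $u_1=R$. Then $u_2\sim W_1(x_0)te^{-rt}$, and $te^{-rt}\neq w_V$ by (H3).
\item If $W_1(x_0)=0$, then $W_1'(x_0)\neq0$. Take $u_1=R+W_2(x_0)e^{-rt}$. If $F_0$ vanishes to order $2j$ at $x_0$, then $u_2\sim-c(te^{-rt})^{\gamma}$, with $c>0$ and $\gamma=2j/(2j-1)>1$.
\end{itemize}
This proves (\ref{eq:claim}), and so $E=w_V(\mu+g+\eta)$.

If $g$ had four waves, the top level would have just one pair and $U$ would be $F_0+R$. Then $R=u\sim\mu w_V$, so the level of $w_V$ would have a real root, and $\chi$ would contain $\Sigma_6$. So $g$ has at most three waves, and $\mu+g$ has a thin zero set. By Lemma~\ref{lem:test}(c), $x_0$ is not active.
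\end{proof}

\begin{lemma}\label{lem:cancel}
If $g=0$, it is decidable whether $x_0$ is active.
\end{lemma}
\begin{proof}
Call waves with vectors $\ell,\ell'$ \emph{congruent} if $\ell\pm\ell'\in\Z\e_1$ for some sign. Since $g=0$, each wave of $V_*$ is congruent to another. In particular $w_V$ is pure, by (H3), so the pairs of $V$ on its level are simple. Fix two congruent waves of $V_*$, and let $\ell$ be the vector of one of them. Call a pair \emph{outer} if its vector is outside the span of $\e_1$ and $\ell$. Beyond the two fixed pairs and one pair on the top level, $f$ has at most two pairs.

If $V_*$ consists of the two fixed waves only, then
\[
V_*=\delta\,h(\theta')+O(\delta^2),
\]
where $h$ is a wave on $C$ with vector $\ell$ modulo $\e_1$. Indeed, $V_*$ is then the real part of $e^{i\ell\cdot\theta}(b+b'e^{ikx})$ for some $k\neq0$, and the second factor has a simple zero at $x_0$.

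\emph{Case 1: $F_0''(x_0)=0$.} The top level has at least two pairs. If there is a fifth pair, then $f$ is simple, so that pair is outer by (H2). It does not belong to $V_*$, as it has no congruent partner. Hence
\[
F=F_0+w_VV_*+w'W+R,
\]
where $V_*$ has two waves, $w'$ is pure, and $W$ is an outer wave or zero. Let $F_0$ vanish to order $2j$ at $x_0$, and put $\gamma=2j/(2j-1)$. Rescaling $\delta$ by $w_V^{1/(2j-1)}$ gives
\[
E=R+w'(W|_C+\eta)-c\,w_V^{\gamma}(|h|^\gamma+\eta),
\]
with $c>0$ algebraic, and with the middle term omitted if $W=0$. The leading coefficient has the form $c_0+c_1W|_C-c_2|h|^\gamma$, and is a non-zero constant unless the leading weight is pure. The angles of $W|_C$ and $h$ are independent. So if this coefficient is non-negative, its zeros lie where one of these two waves is extremal, which is a thin set. The expansion is conclusive.

\emph{Case 2: $F_0''(x_0)>0$.} Apply Lemma~\ref{lem:tame} to $\max_{\theta'}|E|$. If it is eventually zero, then $x_0$ is active. Otherwise we can compute the leading weight $w_*$ and its coefficient $E_*$ in (\ref{eq:series}). The expansion is conclusive once we show:
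\begin{quote}
if $E_*\geq0$ and $E_*$ has a zero, then $w_*$ is pure and the zero set of $E_*$ is thin.
\end{quote}

\emph{Case 2a: no pair is repeated.} Non-pure weights arise only from real roots, and these contribute constants to (\ref{eq:series}). So $w_*$ is pure whenever $E_*$ is non-constant. It remains to check thinness.

Suppose there is at most one outer pair, contributing $w'W$ to $F$. Deleting it leaves a function whose expansion (\ref{eq:series}) has coefficients that depend only on the angle $\ell\cdot\theta$ and its rational multiples. Restoring it changes $E$ by $w'(W|_C+\eta)$. So $E_*$ is $G$ or $G+W|_C$, where $G$ has rank at most one and its angle is independent of that of $W|_C$. In both cases the zero set is thin.

Suppose there are two outer pairs. Then $U=F_0+R$, and either both outer pairs belong to $V_*$ or neither does.
\begin{itemize}
\item If both do, then $P=R$ and $D=w_V(h+h')$, where $h$ and $h'$ are waves with independent angles. By (\ref{eq:quad}), $E_*$ is a constant or $c_0-(h+h')^2/2H$. Its zeros lie where $h$ is extremal.
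\item If neither does, then $D=w_V(h+\eta)$, and $P$ consists of $R$ and the two outer terms. No outer wave can cancel the wave in $h^2$. So by (\ref{eq:quad}), $w_*\succeq w_V^2$, and $E_*$ has at most three waves.
\end{itemize}

\emph{Case 2b: some pair is repeated.} This uses up the five pairs, so
\[
F=F_0+w_VV_*+e^{-rt}(tW_1+W_2)+R .
\]
Here $V_*$ has two waves, $W_1$ is a wave, $W_2$ is zero or a wave with the same vector, and $R$ is a multiple of a pure weight. If $W_1|_C\neq0$, then (\ref{eq:quad}) gives
\[
E=R+te^{-rt}(W_1|_C+o(1))-w_V^2(h^2/2H+\eta).
\]
If $W_1|_C=0$, then $W_1$ and $W_2$ are functions of $x$, and $W_1'(x_0)\neq0$. In that case $P$ is a combination of pure weights with constant coefficients, and the leading term of $D$ is $w_Vh$ or a constant times $te^{-rt}$.

In both cases $E_*$ is a non-zero constant, or a wave, or $c_0-h^2/2H$ with $w_*$ pure. Only the last of these can be non-negative and have a zero, and its zero set is thin.
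\end{proof}

\subsection{Repeated dominant roots}

\begin{lemma}\label{lem:double}
If $m=2$, it is decidable whether $x_0$ is active.
\end{lemma}
\begin{proof}
Since $\Sigma_2$ and $\Sigma_3$ are absent, the top level consists of a double real root, one double pair, and at most one simple pair. So $F_0''(x_0)>0$ and
\[
F=tF_0(x)+G(x)+W(\theta)+\eta,
\]
where $W$ is either zero or $A(1+\cos(\ell\cdot\theta+\varphi))$, with $A>0$ and $\ell\notin\Z\e_1$.

If $G(x_0)>0$, then $x_0$ is not active. Suppose that $G(x_0)<0$, or that $G(x_0)=0\neq G'(x_0)$. For a small constant $s$ of suitable sign, $tF_0+G\leq-c/n$ at the times $t_n+s/n$, with $c>0$. By Theorem~\ref{thm:cheb}, $W=O(n^{-2})$ at infinitely many of these times. So $x_0$ is active.

There remains the case $G(x_0)=G'(x_0)=0$. Then $tF_0+G\geq ct\delta^2$ on $I$ for large $t$. If $W\neq0$, then $f(t)\leq0$ forces both $\delta$ and $W$ to be $\eta$, so $x_0$ is not active by Lemma~\ref{lem:baker}.

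Let $W=0$. Then $x_0$ is tight, and the proof of (\ref{eq:quad}) applies with $H=tF_0''(x_0)+G''(x_0)$. Only negative levels contribute to $P$ and $D$. From (H1) we have:
\begin{equation}\label{eq:budget}
\text{the negative levels have at most two pairs, or three pairs and no real root.}
\end{equation}
If $P=0$, then $E\leq0$ and $x_0$ is active. Otherwise let $w_PP_*$ and $w_DD_*$ be the leading terms of $P$ and $D$, with $w_D=0$ if $D=0$. We compare $w_P$ with $w_D^2/t$.

If $w_P\prec w_D^2/t$, then $x_0$ is active by Lemma~\ref{lem:test}(a).

Suppose that $w_P=w_D^2/t$. Then neither $w_D$ nor $w_P$ is pure, and their levels differ. By (H3), $F_{w_D}$ is a single wave. It vanishes on $C$ because $w_D\succ w_P$, so it comes from a repeated pair of $U$. As $V\neq0$, (\ref{eq:budget}) leaves no room for a repeated root on the level of $w_P$. So this case does not occur.

Finally let $w_P\succ w_D^2/t$, so that $E=w_P(P_*+o(1))$. This is conclusive unless $P_*\geq0$ and $P_*$ has a zero. In that event $w_P$ is pure by (H3), and the zero set of $P_*$ is thin because it has at most three waves. If $w_D^2/t=\eta w_P$, Lemma~\ref{lem:test}(c) applies.

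Otherwise $w_D=e^{\sigma t}$ and $w_P=e^{2\sigma t}$ for some $\sigma<0$. Level $\sigma$ has a pair, since $D_*\neq0$. Level $2\sigma$ has a pair of $V$, since $P_*$ is non-constant. It also has a real root or a pair of $U$, since $P_*$ has positive mean. By (\ref{eq:budget}), level $\sigma$ has exactly one pair and level $2\sigma$ has exactly one pair of $V$. As $F_{w_D}$ vanishes on $C$, the pair of level $\sigma$ belongs to $U$, and $D_*$ is constant. Therefore
\[
E=w_P\bigl(A(1+\cos(\ell'\cdot\theta'+\varphi))-c/t+O(t^{-2})\bigr)
\]
for some $\ell'\neq0$ and $A,c>0$. The minimiser of $F$ over $I$ is continuous and equals $x_0+\eta$. So for each large $n$ there is a time $t=t_n+\eta$ at which $f(t)=E(t,\theta'(t))$. By Theorem~\ref{thm:cheb}, the term $1+\cos(\ell'\cdot\theta'+\varphi)$ is $O(n^{-2})$ at infinitely many of these times. Hence $x_0$ is active.
\end{proof}

\begin{lemma}\label{lem:triple}
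If $m\geq3$, it is decidable whether $f$ has infinitely many zeros.
\end{lemma}
\begin{proof}
Since $\Sigma_4$ is absent, the top level has just one pair, of frequency $a$ say. As $q\geq3$, we have $p\leq4$. So by (H2), $m=3$ and there is exactly one more pair. It is simple, and its frequency $b$ is incommensurable with $a$. Write
\[
f(t)=h(t)+Ae^{-rt}(1+\cos(bt+\varphi))+R(t),\qquad h(t)=Q(t)+\operatorname{Re}\bigl(Q_1(t)e^{iat}\bigr),
\]
where $A,r>0$, the polynomials $Q$ and $Q_1$ are quadratic, and $Q$ is eventually positive. We have $h\geq Q-|Q_1|$, with equality at times $s_n=t_n+o(1)$.

If the polynomial $Q^2-|Q_1|^2$ is non-zero, then $Q-|Q_1|$ dominates every exponentially small term. So $f$ has infinitely many zeros exactly when this polynomial is eventually negative.

Otherwise $h\geq0$ and $h(s_n)=0$ for large times. If $R$ is eventually non-negative, there are finitely many zeros, by Lemma~\ref{lem:sml}. Suppose that $R$ is eventually negative. If $R$ were $o(e^{-rt})$, then $-r$ would be a real root with another real root below it, and $\chi$ would contain $\Sigma_8$. So $R\leq-ce^{-rt}$ eventually, for some $c>0$. By Kronecker's Theorem, $f(s_n)<0$ for infinitely many $n$.
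\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Part of the argument needs no bound on the number of pairs.

\begin{proposition}\label{prop:many}
The Infinite Zeros Problem is decidable, at any order, for equations with these three properties: all non-real roots are simple; each level has at most three pairs; and no sum or difference of two distinct frequencies of one level is a rational multiple of a frequency of a higher level.
\end{proposition}
\begin{proof}
Reduce as before to the case that $F_0\geq0$ has a zero. Then $m=1$. If $F_0$ has rank at least two, its zero set in the quotient torus is finite by Lemma~\ref{lem:zeros}(a), and $f$ has finitely many zeros as in Lemma~\ref{lem:rank2}. If $d=1$, use Theorem~\ref{thm:known}. Otherwise no two waves of $V_*$ are congruent, so $g\neq0$. Moreover $w_V$ is pure, $U$ has no repeated pair, and $g$ has at most three waves. In this situation the proof of Lemma~\ref{lem:nocancel} does not need (H1) or (H3).
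\end{proof}

\section{Hardness at Orders 9 to 13}

Let $a,b$ be positive real algebraic numbers. We take $a$ irrational and, whenever $b$ occurs, $1,a,b$ linearly independent over $\Q$. Put
\[
g(t)=\cos at+2\cos bt,\qquad h(t)=t\sin at+\cos at,
\]
and define
\begin{align*}
L(a)&=\liminf_{n\to\infty}n\|na\|, &
\Lambda(a)&=\limsup_{n\to\infty}-\tfrac1n\log|h(2\pi n)|,\\
L(a,b)&=\liminf_{n\to\infty}n\bigl(\|na\|^2+\|nb\|^2\bigr), &
\Lambda(a,b)&=\limsup_{n\to\infty}-\tfrac1n\log|g(2\pi n)|.
\end{align*}
The number $L(a)$ is the Lagrange constant. There is no algebraic $a$ of degree three or more for which it is known whether $L(a)$ vanishes; see the discussion in~\cite{LICS}. The number $L(a,b)$ is its analogue for simultaneous approximation. The exponents $\Lambda$ lie in $[0,\infty]$. We expect them to be zero, but know of no method to prove this or to compute them in general.

For rational $c>0$, the function $f_i$ below has shape exactly $\Sigma_i$. The function $f_1$ is that of~\cite{LICS}.
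\[
\begin{array}{clll}
i& f_i(t)&\text{constant}&\text{threshold}\\ \hline
1& e^t(1-\cos t)+t(1-\cos at)\pm c\sin at & L(a)& c/(2\pi^2)\\
2& t(2-\cos t-\cos at)\pm c(\sin at-a\sin t)& L(a)& c(1+a^2)/(2\pi^2)\\
3& t(1-\cos t)+c\sin t+2-\cos at-\cos bt& L(a,b)& c^2/(8\pi^3)\\
4& t^2(1-\cos t)+c\sin t+1-\cos at& L(a)& c/(4\pi^2)\\
5& (e^t-t)(1-\cos t)+t(1-\cos at)\pm c\sin at& L(a)& c/(2\pi^2)\\
6& 1-\cos t+e^{-ct}\bigl(g^2+\frac12\cos((2a+1)t)-\frac12\cos2at\bigr)& \Lambda(a,b)&\pi c\\
7& g^2+1-\cos t-e^{-ct}& \Lambda(a,b)&\pi c\\
8& h^2+e^{-t}(1-\cos t)-e^{-(1+c)t}& \Lambda(a)&\pi c
\end{array}
\]
When $f_i$ involves a choice of sign, we say that it has infinitely many zeros if this holds for at least one sign. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:hardL}
For $i\leq5$, the function $f_i$ has infinitely many zeros if the constant is below the threshold, and finitely many if it is above.
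\end{lemma}

\begin{lemma}\label{lem:hardE}
For $i\geq6$, the function $f_i$ has infinitely many zeros if the constant is above the threshold, and finitely many if it is below.
\end{lemma}

\begin{theorem}\label{thm:hard}
Let $1\leq i\leq8$. If the Infinite Zeros Problem is decidable for equations of shape $\Sigma_i$, then the constant in row $i$ of the table can be computed to arbitrary precision from $a$, or from $a$ and $b$. The exponents $\Lambda$ are approximated as points of the compact interval $[0,\infty]$.
\end{theorem}
\begin{proof}
By the two lemmas, at most two calls to the decision procedure certify either that the constant is at most the threshold or that it is at least the threshold. As $c$ varies, the thresholds are computable and dense in $(0,\infty)$. Given an interval known to contain the constant, choose a threshold in its middle third, after identifying $[0,\infty]$ with $[0,1]$ by $x\mapsto x/(1+x)$. The answer shortens the interval by at least a third. Now repeat.
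\end{proof}

\appendix
\section{Proofs of the Hardness Lemmas}\label{app}

Each $f_i$ is positive at arbitrarily large times, so we only need to ask whether $f_i(t)\leq0$ for arbitrarily large $t$. Write $t=2\pi n+\delta$ with $|\delta|\leq\pi$. Let $\delta_a,\delta_b\in[-\pi,\pi]$ be the residues of $at$ and $bt$ modulo $2\pi$. When $\delta$ and $\delta_a$ are small, the number $\Delta=\delta_a-a\delta$ depends only on $n$, and $|\Delta|=2\pi\|na\|$. The same holds for $b$.

\begin{proof}[Proof of Lemma~\ref{lem:hardL}]
\emph{Rows 1 and 5.} If $f_i(t)\leq0$, then $\delta=\eta$ and $\tan(|\delta_a|/2)\leq c/t$. Hence $n\|na\|\leq c/(2\pi^2)+o(1)$. Conversely, if $\tan(\pi\|na\|)\leq c/(2\pi n)$, then $f_i(2\pi n)\leq0$ for one of the signs.

\emph{Row 2.} If $f_2(t)\leq0$, then $t(\delta^2+\delta_a^2)=O(|\delta|+|\delta_a|)$, so both $\delta$ and $\delta_a$ are $O(1/t)$. In this range
\[
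f_2=\tfrac t2(\delta^2+\delta_a^2)\pm c\Delta+O\bigl(t^{-1}(\delta^2+\delta_a^2)\bigr).
\]
For fixed $\Delta$, the least value of $\delta^2+\delta_a^2$ is $\Delta^2/(1+a^2)$, attained at $\delta=-a\Delta/(1+a^2)$. So, up to a factor $1+o(1)$, the condition for $f_2\leq0$ somewhere near $2\pi n$ is $|\Delta|\leq2c(1+a^2)/(2\pi n)$.

\emph{Row 3.} The sum $t(1-\cos t)+c\sin t$ is non-positive only where $\delta=O(1/n)$. Its minimum near $2\pi n$ is $-(c^2+o(1))/(4\pi n)$. The remaining terms of $f_3$ are non-negative, and equal $(\delta_a^2+\delta_b^2)(\frac12+o(1))$ when they are small. A shift of $O(1/n)$ in $\delta_a$ and $\delta_b$ is negligible on the scale $n^{-1/2}$. So, up to a factor $1+o(1)$, the condition is $2\pi^2(\|na\|^2+\|nb\|^2)\leq c^2/(4\pi n)$.

\emph{Row 4.} The sum $t^2(1-\cos t)+c\sin t$ is non-positive only where $\delta=O(n^{-2})$. Its minimum near $2\pi n$ is $-(c^2+o(1))/(8\pi^2n^2)$. As in row 3, up to a factor $1+o(1)$ the condition is $2\pi^2\|na\|^2\leq c^2/(8\pi^2n^2)$.
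\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardE}]
In each row we show two things. First, $f_i(t)\leq0$ forces the relevant sequence to be $O(ne^{-\pi cn})$. Second, if the sequence is at most $e^{-c'n}$ in absolute value, for a fixed $c'>\pi c$ and a large $n$, then $f_i<0$ somewhere near $2\pi n$.

\emph{Row 6.} Since $\cos((2a+1)t)=\cos(2at+\delta)$, we have $f_6\geq1-\cos\delta+e^{-ct}(g^2-|\delta|/2)$. So $f_6(t)\leq0$ forces both $\delta$ and $g(t)^2$ to be $O(e^{-ct})$. Hence $g(2\pi n)=O(e^{-\pi cn})$.

Conversely, put $\varepsilon=e^{-2\pi cn}$, $\sigma=\sin4\pi na$ and $\delta=\varepsilon\sigma/2$. Then
\[
f_6(2\pi n+\delta)=-\tfrac18\varepsilon^2\sigma^2+O\bigl(\varepsilon\,g(2\pi n)^2+\varepsilon^3\sigma^2\bigr).
\]
By Liouville's inequality, $|\sigma|\geq n^{-K}$ for some $K$ and all large $n$. So the value is negative when $|g(2\pi n)|\leq e^{-c'n}$.

\emph{Row 7.} If $f_7(t)\leq0$, then $\delta$ and $g(t)$ are $O(e^{-ct/2})$, and so is $g(2\pi n)$. Conversely, $f_7(2\pi n)=g(2\pi n)^2-e^{-2\pi cn}$.

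\emph{Row 8.} If $f_8(t)\leq0$, then $\delta$ and $h(t)$ are $O(e^{-ct/2})$. Since $h'=O(t)$, we get $h(2\pi n)=O(ne^{-\pi cn})$.

Conversely, let $|h(2\pi n)|\leq e^{-c'n}$. Then $\sin2\pi na=O(1/n)$, so $|h'|\geq1$ on an interval of fixed length around $2\pi n$. Hence $h$ has a zero $t$ with $|\delta|\leq e^{-c'n}$. At this zero, $f_8(t)=e^{-t}(1-\cos\delta-e^{-ct})<0$.
\end{proof}

\end{document}
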